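\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\cs}{\mathsf{c}}
\newcommand{\sn}{\mathsf{s}}

\begin{document}

\title[Losses in priority systems]
{Losses in priority systems with several large buffers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A renewal stream of single units is split at random into $\ell$
priority classes, each with its own finite buffer. The units are
removed in batches at the points of a Poisson process, and the load
is fixed and less than 1. We find the asymptotic behaviour of the
loss probability of every class, constant factor included, as all
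capacities tend to infinity. No relation between the capacities is
required, except on a boundary set of parameters. There, for a class
$k\geq3$, the first $k-2$ capacities must grow faster than the
logarithm of the capacity of buffer $k-1$. When the capacities are of
the same order, the loss probability of a class with capacity $N$ is
geometric in $N$ up to a factor $1$, $N^{-1/2}$ or $N^{-3/2}$. In the
last two cases a theta function appears when the preceding capacity
is of order $\sqrt N$. As an application, the capacities with the
least sum that meet a small loss target are found up to a bounded
error.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{Approach}
Abramov \cite{A06} studied the effective bandwidth problem for a
system with $\ell$ priority buffers and autonomous batch service. For
renewal input he showed that the cumulative content of the first $k$
infinite buffers is geometric with a parameter $\varsigma_k$
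\cite[Theorem 5.1]{A06}. For finite buffers he estimated the losses
from above by a sum of loss probabilities of one-buffer queues
\cite[Theorem 6.1]{A06}; see also \cite{A07}, \cite{A08}. The loss
probabilities of the individual classes were not found, and the
optimization problem for them was replaced by an approximate one.

Much is known when only one finite buffer is large. We refer to
\cite{Bai}, \cite{CKW}, \cite{A02} and \cite{Pih} for classical
queues, and to Kim and Kim \cite{KK} for chains of $GI/M/1$ type with
a fixed finite set of phases. In a priority system, a fixed set of
phases means fixed capacities for the higher classes. For infinite
buffers and Poisson input, Abate and Whitt \cite{AW} and Li and Zhao
\cite{LZ} found low priority tails of three types, with the power
factors $1$, $n^{-1/2}$ and $n^{-3/2}$. Nuyens and Zwart \cite{NZ}
obtained the logarithmic decay rate of the low priority waiting time
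for a randomly split renewal stream.

Closest to our subject is the work of Walraevens et al.\ \cite{WDFB}.
They consider two classes, keep the second buffer infinite, and follow
the change in its tail as the first capacity grows. Kroese,
Scheinhardt and Taylor \cite{KST} showed for tandem queues that limits
of this kind cannot in general be interchanged.

Here all buffers are finite and grow together. To our knowledge, exact
asymptotics in this situation have not been given before, even for two
classes with Poisson input. The results, for the model of Section
\ref{model}, are the following.

\smallskip
1. We give an exact formula and a geometric bound for the loss
probability of each class, valid for all capacities (Theorem
\ref{identity}).

\smallskip
2. The main result, Theorem \ref{main}, replaces the upper estimate of
\cite{A06} by an asymptotic equivalence for each class. The number of
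classes, the batch size and the interarrival distribution (with finite
mean) are arbitrary. So are the relative sizes of the buffers, apart
from one logarithmic condition in a boundary case.

\smallskip
3. We minimize the total capacity under a constraint on the original
loss functional, with a bounded error in each capacity (Theorem
\ref{opt}).

\subsection{Notation}
We write $x^+=\max\{x,0\}$, and $\I\{\cdot\}$ is an indicator. The
relation $x\sim y$ means $x/y\to1$, and $x\asymp y$ means that $x/y$
is bounded away from $0$ and $\infty$. The letter $c$ denotes positive
constants which may vary. Neither they nor the constants in $O(\cdot)$
depend on the capacities. The subscript $\infty$ marks quantities
computed with infinite buffers.

\subsection{Description of the model}\label{model}
Units arrive one at a time according to a renewal process of rate
$\lambda\in(0,\infty)$. Each unit independently belongs to class $j$
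with probability $\pi^{(j)}>0$, $j=1,\ldots,\ell$. Buffer $j$ has
capacity $N^{(j)}\geq1$, and a unit that finds its buffer full is
lost. At each point of an independent Poisson process of rate $\mu$,
up to $C$ units are removed, smaller class numbers first. We assume
$\lambda<C\mu$, and put $\lambda^{(j)}=\lambda\pi^{(j)}$ and
$\lambda_j=\lambda^{(1)}+\ldots+\lambda^{(j)}$, with $\lambda_0=0$.

Fix a class $k$. The classes $1,\ldots,k-1$ are called \emph{higher}.
The classes after $k$ do not affect it and are disregarded. Write
\[
N=N^{(k)},\quad M=N^{(k-1)},\quad m=\min_{j\leq k-2}N^{(j)},\quad
q=\frac{\lambda^{(k)}}{\lambda_k},\quad p=1-q,
\]
where $m=\infty$ if $k\leq2$ and $M=\infty$ if $k=1$.

The arrivals of the first $k$ classes form a renewal process. Let
$\widehat B_k$ be the Laplace--Stieltjes transform of its interarrival
time. We observe the system just before these arrivals. \emph{Step}
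$n$ consists of one arrival, followed by the removal of up to $Y_n$
units in order of priority. The $Y_n$ are independent of each other
and of the classes, and are distributed as a variable $Y$ with
\[
R(s)=\E s^Y=\sum_{n\geq0}r_ns^n=\widehat B_k(\mu-\mu s^C).
\]
The proofs use only that $r_0>0$ and $1<\E Y<\infty$. Let
$\varsigma=\varsigma_k$ be the root of $s=R(s)$ in $(0,1)$. Recall
that $R'(\varsigma)<1$ and
\begin{equation}\label{geom}
\PP\Big\{\sup_{n\geq0}\sum_{i\leq n}(1-Y_i)\geq h\Big\}=\varsigma^h,
\qquad h=0,1,\ldots
\end{equation}
This supremum has the stationary law of the total content of the first
$k$ buffers when they are infinite.

\subsection{The problems}
With finite buffers the contents form a finite Markov chain, in which
the empty state is accessible from every state. Let $L=L^{(k)}$ be the
stationary probability that buffer $k$ is full. It is the long-run
fraction of class $k$ units that are lost. The functional of
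\cite{A06} is
\[
J=\sum_{k=1}^\ell\alpha^{(k)}J^{(k)},\qquad J^{(k)}=\pi^{(k)}L^{(k)},
\]
with given costs $\alpha^{(k)}>0$. We consider two problems.

1. Find the asymptotic behaviour of $L$ as $N,M,m\to\infty$.

2. Minimize $N^{(1)}+\ldots+N^{(\ell)}$ subject to $J\leq\varepsilon$.

\subsection{Ideas of the proof}
A Poisson equation reduces $L$ to the tail of a random variable $W$
that does not depend on $N$. (For the use of Poisson equations in
finite-level chains see \cite{MKK}.) The variable $W$ satisfies a
fixed point equation, which we treat in the spirit of Goldie \cite{G}.
The difficulty is that poles of its generating function accumulate at
a branch point as $M\to\infty$, so that many of them contribute. We
represent this function exactly as a fractional linear function of
$\vartheta\cot M\vartheta$, where $\vartheta^2$ is a local coordinate
and the coefficients converge in a fixed disc. The representation
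comes from joining two half-line problems. This device is familiar
from finite sections of Toeplitz operators \cite{BS} and from random
walks with two boundaries \cite{Lot}.

\subsection{Organization of the paper}
Section \ref{s2} contains the formula for $L$, and Section \ref{s3}
studies the generating function of $W$. The main theorem is stated and
proved in Section \ref{s4}. Problem 2 is treated in Section \ref{s5},
and Section \ref{s6} comments on the scope of the results. The
representation mentioned above is derived in Appendix A.

\section{The formula for the loss probability}\label{s2}

Let $a_n$ be the indicator that step $n$ brings a unit of class $k$,
and let $y_n$ be the part of $Y_n$ not used by the higher classes.
Neither depends on buffer $k$. Put
\[
W=\sup_{n\geq1}\,(a_1+\ldots+a_n-y_1-\ldots-y_{n-1}),\qquad
w(n)=\PP\{W>n\}.
\]
The higher buffers start empty, unless their initial contents
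$\mathbf h$ are shown as a subscript. If they start with $h$ units in
total, then
\begin{equation}\label{dom}
a_1+\ldots+a_n-y_1-\ldots-y_{n-1}\leq h+1+\sum_{i<n}(1-Y_i).
\end{equation}
Hence $\E_{\mathbf h}W<\infty$ and $w(n)\leq\varsigma^n$, by
\eqref{geom}. Also $w(n)>0$, since $qr_0>0$. Let $I$ be the part of
$Y$ left unused by all $k$ classes in a step of the stationary system.

\begin{thm}\label{identity}
For all finite capacities,
\begin{equation}\label{id}
qL=\sum_{j\geq0}\PP\{I>j\}\,w(N+j)\leq r_0\varsigma^{N-1}.
\end{equation}
\end{thm}

\begin{proof}
For integers $x\leq N$ put
$\Psi(\mathbf h,x)=\E_{\mathbf h}(x+W-N)^+$. Consider one step from
the state $(\mathbf h,x)$. Let $\mathbf h'$ be the new contents of the
higher buffers, let $l=(x+a_1-N)^+$ be the class $k$ loss, and put
$\tilde x=x+a_1-l-y_1$. We have $W=\max\{a_1,a_1-y_1+W'\}$, where $W'$
is defined from step 2 on. Therefore
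$(x+W-N)^+=l+(\tilde x+W'-N)^+$, and
\[
\Psi(\mathbf h,x)=\E_{\mathbf h}\,[\,l+\Psi(\mathbf h',\tilde x)\,].
\]
The new state is $(\mathbf h',\tilde x^+)$. Averaging over the
stationary law gives
\[
qL=\E\, l=\E[\Psi(\mathbf h',\tilde x^+)-\Psi(\mathbf h',\tilde x)].
\]
Now $I=(-\tilde x)^+$, and $I>0$ implies $\mathbf h'=\mathbf 0$. So
the last expression is $\E[\Psi(\mathbf0,0)-\Psi(\mathbf0,-I)]$. This
is the sum in \eqref{id}, because
$\Psi(\mathbf0,-j)-\Psi(\mathbf0,-j-1)=w(N+j)$.

The system is not empty after an arrival, so $I\leq(Y-1)^+$. The sum
is therefore at most
$\varsigma^N(1-\E\varsigma^{(Y-1)^+})/(1-\varsigma)
=r_0\varsigma^{N-1}$.
\end{proof}

\begin{lem}\label{ratio}
Let $N,M,m\to\infty$ in such a way that $w(N+j)/w(N)\to s^j$ for each
$j\geq0$, where $0<s<1$. Then $qL\sim\iota(s)w(N)$, where
\[
\iota(s)=\frac{(1-\varsigma)(s-R(s))}{(1-s)(s-\varsigma)}\quad
(s\neq\varsigma),\qquad \iota(\varsigma)=1-R'(\varsigma).
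\]
\end{lem}

\begin{proof}
Start the finite and the infinite system empty, with the same input.
The total content of the first never exceeds that of the second, and
the two coincide for $\min\{N,M,m\}$ steps. The second returns to the
empty state in finite mean time. By the regenerative formula and
dominated convergence, $I\to I_\infty$ in distribution. Since
$w(N+j)\leq w(N)$ and $\PP\{I>j\}\leq\PP\{Y>j\}$, \eqref{id} gives
\[
\frac{qL}{w(N)}\to\sum_{j\geq0}\PP\{I_\infty>j\}s^j
=\frac{1-\E s^{I_\infty}}{1-s}.
\]
If $Q$ and $Q'$ are successive total contents of the stationary
infinite system, then $s^{Y-1-Q}=s^{-Q'}+s^{I_\infty}-1$. For
$s>\varsigma$ we have $\E s^{-Q}=(1-\varsigma)s/(s-\varsigma)$, and
taking expectations shows that the limit is $\iota(s)$. Analytic
continuation covers the other values of $s$.
\end{proof}

For $k=1$ we have $w(n)=\varsigma^n$, and we recover the one-buffer
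result
\begin{equation}\label{first}
L^{(1)}\sim(1-R'(\varsigma))\,\varsigma^{N}.
\end{equation}
From now on $k\geq2$, so that $0<p<1$.

\section{The cycles of the higher classes}\label{s3}

\subsection{The generating function of $W$}
For $0\leq j<k$, let $\tau_j$ be the first $n\geq1$ such that buffers
$1,\ldots,j$ are empty after step $n$; thus $\tau_0=1$. The steps up
to $\tau=\tau_{k-1}$ form a \emph{cycle}. Put $U=a_1+\ldots+a_\tau$
and $D=y_\tau$. Since $y_n=0$ for $n<\tau$,
\begin{equation}\label{fix}
W=U+(W'-D)^+,
\end{equation}
where $W'$ is a copy of $W$ independent of $(U,D)$. For a bounded
function $g$ on $\{0,1,\ldots\}$ let
$\mathcal E_g(z)=\E[z^Ug(D)]$. For $|z|>1$ define
\[
g_z(d)=1-\E z^{-(d-W)^+},\qquad F(z)=\E z^{U-D},\qquad
G(z)=\mathcal E_{g_z}(z).
\]
The maps $z\mapsto g_z$ and $z\mapsto(z^{-d})_{d\geq0}$ are analytic
in the supremum norm. From \eqref{fix}, for real $z>1$,
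\begin{equation}\label{fixgf}
\E z^W=F(z)\,\E z^W+G(z).
\end{equation}
Here $G(z)>0$, because $\PP\{D\geq2\}>0$ and $\PP\{W\leq1\}>0$. We
shall also use that $\PP\{U-D=1\}\geq qr_0>0$.

Let $\mathbf P(z)$ be the matrix, indexed by the contents of the
higher buffers, with entries
$\E_{\mathbf h}[z^{a_1-y_1};\ \text{the new contents are }\mathbf h']$.

\begin{lem}\label{root}
Let the capacities be finite. There is a unique $\zeta>1$ at which the
Perron root of $\mathbf P(z)$ equals $1$, or equivalently
$F(\zeta)=1$. The function
\[
\Gamma(z)=\frac{G(z)}{(z-1)(1-F(z))}
\]
extends meromorphically to $|z|>1$ and has a pole at $\zeta$. In
$1<|z|<\zeta$ it equals $\sum_{n\in\mathbb Z}w(n)z^n$.
\end{lem}

\begin{proof}
For $z>1$ the matrix is finite and irreducible, and $F(z)$ is the
total weight of the paths of first return to $\mathbf0$. Normalizing
by the Perron vector shows that $F(z)$ is less than, equal to or
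greater than 1 together with the Perron root. This root is continuous
and at least $qr_0z$. For $1<z<1/\varsigma$ we have $\E z^W<\infty$,
so $F(z)<1$ by \eqref{fixgf}. Thus $\zeta$ exists. It is unique
because $F(1)=1$ and $F$ is strictly convex in $\log z$.

Decomposing over the state before the last step, we get
\[
\mathcal E_g(z)=\sum_{\mathbf h}\Lambda_{\mathbf h}(z)\,
\E_{\mathbf h}[z^{a_1}g(y_1);\ \tau=1].
\]
Here $\Lambda_{\mathbf h}$ is the total weight of the paths from
$\mathbf0$ to $\mathbf h$ that do not return to $\mathbf0$, a rational
function of $z$. Hence $\mathcal E_g$ is rational, $\Gamma$ is
meromorphic, and $\E z^U<\infty$ whenever $F(z)<\infty$. For
$1<z<\zeta$, summation over cycles gives
$\E z^W\leq\sum_{n\geq0}F(z)^n\,\E z^U<\infty$. On the other hand,
\eqref{fixgf} forces $\E\zeta^W=\infty$. Finally,
$\Gamma(z)=\E z^W/(z-1)$ and $z^W/(z-1)=\sum_{n<W}z^n$.
\end{proof}

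Note that $\zeta$ depends on $N^{(1)},\ldots,N^{(k-1)}$ but not on
$N$.

\subsection{The functional equation}
For $0<s\leq1$ put
\[
\phi(s,z)=\Big(\frac ps+qz\Big)R(s),\qquad
Z(s)=\frac1q\Big(\frac1{R(s)}-\frac ps\Big),
\]
so that $\phi(s,Z(s))=1$. We have $Z(0+)=-\infty$,
$Z(\varsigma)=1/\varsigma$ and $Z(1)=1$. For $z\geq0$ the second
derivative of $\phi$ in $\log s$ is positive. Hence $Z$ attains its
maximum $z_*\geq1/\varsigma$ at a single point $s_*\in(0,1)$, has no
other critical point where it is nonnegative, and
\[
v=-\frac{s_*^2Z''(s_*)}{2z_*}>0.
\]
For $0<z\leq z_*$ let $\sigma(z)\leq s_*$ be the least root of
$Z(s)=z$. As $z\uparrow z_*$,
\begin{equation}\label{sigma}
\sigma(z)=s_*(1-\theta)+O(\theta^2),\qquad
\theta=\sqrt{v^{-1}\log(z_*/z)}.
\end{equation}
Since $Z'(\varsigma)=(p-R'(\varsigma))/(q\varsigma^2)$, there are
three cases. In each of them we define a number $\xi$.

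\smallskip
(i) $p<R'(\varsigma)$. Then $s_*<\varsigma$ and $z_*>1/\varsigma$. Put
$\xi=\varsigma$.

(ii) $p=R'(\varsigma)$. Then $s_*=\varsigma=1/z_*$. Put
$\xi=\varsigma$.

(iii) $p>R'(\varsigma)$. Then $1/z_*<\varsigma<s_*$. Put $\xi=1/z_*$.

\subsection{Infinite buffers}
Let $S_n^j$ be the number of arrivals of classes $1,\ldots,j$ in the
first $n$ steps, minus $Y_1+\ldots+Y_n$.

\begin{lem}\label{infinite}
For $1\leq z\leq z_*$ and bounded $g$,
\begin{equation}\label{Einf}
\E_\infty[z^Ug(D)]=\sum_{h,d\geq0}\sigma(z)^h
(pr_{h+d+1}+qzr_{h+d})\,g(d).
\end{equation}
If moreover $\sigma(z)\neq1/z$, then
\begin{equation}\label{Finf}
1-F_\infty(z)=\frac{R(1/z)-1/z}{\sigma(z)-1/z}.
\end{equation}
\end{lem}

\begin{proof}
With infinite buffers, $\tau$ is the first $n\geq1$ with
$S_n^{k-1}\leq0$, and $D=-S_\tau^{k-1}$. Reverse the order of the
steps, as in the duality lemma of \cite[XII.2]{F}. For $h\geq0$ this
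gives
\[
\sum_{n\geq0}\E_\infty[z^{a_1+\ldots+a_n};\ \tau>n,\ S_n^{k-1}=h]
=\E[z^{a_1+\ldots+a_{T_h}};\ T_h<\infty],
\]
where $T_h$ is the first passage time of $S^{k-1}$ to $h$. Upward
jumps have size 1, so the right-hand side is the $h$th power of its
value at $h=1$. By conditioning on the first step, and induction on
the time horizon, that value is the least nonnegative solution of
$s=(p+qzs)R(s)$. This solution is $\sigma(z)$. Adding the last step
gives \eqref{Einf}. For $g(d)=z^{-d}$ the sum equals
$(\sigma(z)-R(1/z))/(\sigma(z)-1/z)$, which gives \eqref{Finf}.
\end{proof}

The constants of the main theorem are expressed through
\begin{equation}\label{calG}
\mathcal G(s)=\sum_{h,d\geq0}s^h
\Big(pr_{h+d+1}+\frac q\xi r_{h+d}\Big)
\big(1-\E\,\xi^{(d-W_\infty)^+}\big),\qquad |s|<1.
\end{equation}
This series has nonnegative coefficients, and $\mathcal G(0)>0$. The
law of $W_\infty$ is the monotone limit obtained by iterating
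\eqref{fix} from zero, with $(U,D)$ given by \eqref{Einf}. Thus
$\mathcal G$ depends only on $p$ and $R$.

The same argument extends \cite[Theorem 5.1]{A06} to the joint law of
the individual contents. We record this, although it is not needed
later. A product of this type for Markovian priority queues is due to
Zuk and Kirszenblat \cite{ZK}.

\begin{prop}
Let $k=\ell$, let all buffers be infinite, and let $Q^{(j)}$ be their
stationary contents before an arrival. For $z_1,\ldots,z_\ell\in[0,1]$
and $z_{\ell+1}=1$,
\[
\E\prod_{j=1}^\ell z_j^{Q^{(j)}}
=\prod_{j=1}^\ell\frac{1-z_{j+1}\sigma_j}{1-z_j\sigma_j},
\]
where $\sigma_j\leq\varsigma$ is the least nonnegative root of
$s=\big(\sum_{i\leq j}\pi^{(i)}+s\sum_{i>j}\pi^{(i)}z_i\big)R(s)$.
\end{prop}

\begin{proof}
Put $Q_j=Q^{(1)}+\ldots+Q^{(j)}$ and
$\Phi_j(x)=\E[x^{Q_j}\prod_{i>j}z_i^{Q^{(i)}}]$. The classes $i>j$
have received no service since the last observation with $Q_j=0$.
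Decomposing at that observation and reversing the later steps as
above, we get $\Phi_j(x)=\Phi_j(0)/(1-x\sigma_j)$. So the $j$th factor
is $\Phi_j(z_j)/\Phi_j(z_{j+1})$. The product telescopes, since
$\Phi_j(z_{j+1})=\Phi_{j+1}(z_{j+1})$ for $j<\ell$ and
$\Phi_\ell(1)=1$.
\end{proof}

\subsection{Large finite buffers}
Fix $0\leq j<k$. Give each arrival of class $i$, $j<i\leq k$, a weight
$x_i\geq1$, and let $\Pi_n$ be the product of the weights in the first
$n$ steps. On $\{\tau_j>n\}$ we have $S_n^j\geq0$, whatever the
capacities. Hence for $0<s\leq s'\leq1$,
\begin{equation}\label{mom}
\E[\Pi_n(s')^{-S_n^j};\ \tau_j>n]\leq\varkappa^n,\qquad
\varkappa=\frac{R(s)}{\lambda_k}
\Big(\frac{\lambda_j}s+\sum_{j<i\leq k}\lambda^{(i)}x_i\Big).
\end{equation}
If $\varkappa<1$, taking $s'=1$ and summing over the values of
$\tau_j$ gives $\E[\Pi_{\tau_j};\ \tau_j>n]=O(\varkappa^n)$.

\begin{lem}\label{conv}
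As $M,m\to\infty$, locally uniformly in $1<|z|<z_*$,
\[
F(z)=F_\infty(z)+O(e^{-cM}+e^{-cm}),\qquad G(z)\to G_\infty(z).
\]
\end{lem}

\begin{proof}
Take $j=k-1$, $x_k=|z|$ and $s=s_*$. Then
$\varkappa=\phi(s_*,|z|)<1$. A cycle of at most $\min\{M,m\}$ steps is
the same as with infinite buffers. So $\mathcal E_g$ converges at the
stated rate, uniformly in $|g|\leq1$. The bound in \eqref{dom} tends
to $-\infty$, and therefore $W\to W_\infty$ almost surely. Hence $g_z$
converges uniformly in $d$ and $z$.
\end{proof}

In cases (ii) and (iii) we have to cross the circle $|z|=z_*$. For a
complex number $\omega=\vartheta^2$ write
\[
\cs_h=\cos\vartheta h,\qquad \sn_h=\frac{\sin\vartheta h}{\vartheta}.
\]
These are entire functions of $\omega$.

\begin{lem}\label{key}
Let $|g|\leq1$, and let $M$ and $m$ be sufficiently large.

\emph{(a)} Every closed arc of $|z|=z_*$ that does not contain $z_*$
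has a neighbourhood in which $\mathcal E_g$ is bounded, uniformly in
$g$ and the capacities.

\emph{(b)} In a fixed disc with centre $z_*$,
\begin{equation}\label{mob}
\mathcal E_g(z)=\frac{n_0(g)\,\sn_M+n_1(g)\,\cs_M}
{d_0\,\sn_M+d_1\,\cs_M}.
\end{equation}
Here $\omega,d_0,d_1$ and the bounded linear functionals $n_0,n_1$ are
analytic in $z$, and real for real $z$ and $g$. They converge
uniformly as $M,m\to\infty$. The error is $O(e^{-cm})$ for $\omega$
and $O(e^{-cM}+e^{-cm})$ for the others. The limits satisfy
\[
\omega=v^{-1}\log(z/z_*)+O(|z-z_*|^2),\qquad d_0(z_*)=1.
\]
\end{lem}

See Appendix A for the proof.

\section{Loss probabilities of the individual classes}\label{s4}

\subsection{Main result}
Recall that $\zeta$ is defined in Lemma \ref{root} and $\mathcal G$ in
\eqref{calG}.

\begin{thm}\label{main}
In the model of Section \ref{model}, let $2\leq k\leq\ell$ and
$N,M,m\to\infty$.

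\emph{(i)} If $p<R'(\varsigma)$, then, with
$\sigma_0=\sigma(1/\varsigma)$,
\[
qL\sim K\zeta^{-N},\qquad
K=\frac{\varsigma-\sigma_0}{1-\varsigma}\,\mathcal G(\sigma_0),
\]
and $\log\zeta=\log(1/\xi)+O(e^{-cM}+e^{-cm})$.

\emph{(ii)} If $p=R'(\varsigma)$ and $m/\log M\to\infty$, then
\[
qL\sim K\zeta^{-N}\,\frac2M\sum_{j\geq1}e^{-\pi^2v(j^2-j)N/M^2},\qquad
K=\frac{\varsigma\,\mathcal G(\varsigma)}{1-\varsigma},
\]
and $\log\zeta=\log(1/\xi)+\pi^2v/(4M^2)+O(M^{-3}+e^{-cm})$.

\emph{(iii)} If $p>R'(\varsigma)$, then
\[
qL\sim K\zeta^{-N}\,\frac{2\pi^2}{M^3}
\sum_{j\geq1}j^2e^{-\pi^2v(j^2-1)N/M^2},
\]
\[
K=\frac{v(1-\varsigma)\,\xi s_*
[\mathcal G(s_*)+(s_*-\xi)\mathcal G'(s_*)]}
{(1-\xi)^2(\varsigma-\xi)},
\]
and $\log\zeta=\log(1/\xi)+\pi^2v/M^2+O(M^{-3}+e^{-cm})$.

In each case $K$ is positive and does not depend on the capacities.
\end{thm}

\begin{proof}[Proof in case \emph{(i)}]
We have $\sigma_0<s_*<\varsigma$. By \eqref{Finf}, $1-F_\infty$ has a
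simple zero at $1/\varsigma$, with
\[
\varsigma^{-1}F_\infty'(1/\varsigma)
=\frac{\varsigma(1-R'(\varsigma))}{\varsigma-\sigma_0}.
\]
Since $U-D=1$ has positive probability, there is no other zero on
$|z|=1/\varsigma$. Hence there is no other zero in a thin closed
annulus about this circle, of outer radius $\varrho<z_*$. By Lemma
\ref{conv} and Rouch\'e's theorem, for large $M$ and $m$ the function
$1-F$ has exactly one zero in the annulus, within $O(e^{-cM}+e^{-cm})$
of $1/\varsigma$. This zero is real by symmetry, so it is $\zeta$.
Moving the contour in Cauchy's formula to $|z|=\varrho$, we get
\[
w(n)=\frac{G(\zeta)}{(\zeta-1)\zeta F'(\zeta)}\,\zeta^{-n}
+O(\varrho^{-n}).
\]
By \eqref{Einf}, $G(\zeta)\to\mathcal G(\sigma_0)$. So the coefficient
tends to $K/\iota(\varsigma)$, and Lemma \ref{ratio} completes the
proof.
\end{proof}

\begin{proof}[Proof in cases \emph{(ii)} and \emph{(iii)}]
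In case (ii) put $\chi=0$, $\nu_j=j-\frac12$ and
$\eta=M(e^{-cM}+e^{-cm})$, with $c$ from Lemma \ref{key}. In case
(iii) put $\chi=1$, $\nu_j=j$ and $\eta=0$. In both cases $\eta\to0$.

\smallskip
\emph{Step 1. The limit function.} Let $z\uparrow z_*=1/\xi$, and use
\eqref{sigma}, \eqref{Einf} and \eqref{Finf}. We have
$G_\infty(z)=\mathcal G(\sigma(z))+O(\theta^2)$. In case (ii),
$R(1/z)-1/z\sim-q\varsigma v\theta^2$ and
$\sigma(z)-1/z\sim-\varsigma\theta$. Therefore
\begin{equation}\label{lim2}
1-F_\infty(z)\sim qv\theta,\qquad
\Gamma_\infty(z)\sim\frac\kappa\theta,\qquad
\kappa=\frac{\varsigma\,\mathcal G(\varsigma)}{(1-\varsigma)qv}.
\end{equation}
In case (iii), $R(\xi)>\xi$ and $s_*>\xi$. Therefore
$F_\infty(z_*)<1$ and
\begin{equation}\label{lim3}
\begin{gathered}
\Gamma_\infty(z)=\Gamma_\infty(z_*)-\kappa\theta+O(\theta^2),\\
\kappa=\frac{\xi s_*[\mathcal G(s_*)+(s_*-\xi)\mathcal G'(s_*)]}
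{(1-\xi)(R(\xi)-\xi)}.
\end{gathered}
\end{equation}
In both cases $\kappa>0$, $K=\kappa v\,\iota(\xi)$ and
$F_\infty(z_*)\leq1$. By convexity $F_\infty<1$ on $(1,z_*)$, so Lemma
\ref{conv} gives $\liminf\zeta\geq z_*$.

\smallskip
\emph{Step 2. The form of $\Gamma$ near $z_*$.} By \eqref{mob},
\[
\Gamma=\frac{A_0\sn_M+A_1\cs_M}{B_0\sn_M+B_1\cs_M},\qquad
A_i=\frac{n_i(g_z)}{z-1},\quad B_i=d_i-n_i\big((z^{-d})_{d\geq0}\big).
\]
These coefficients are analytic and converge uniformly, the $B_i$ with
error $O(e^{-cM}+e^{-cm})$. Put $\Omega=A_0B_1-A_1B_0$. Let a bar
denote the value of a limit function at $z_*$. For fixed real $z<z_*$
close to $z_*$, the limit of $\cs_M/\sn_M$ is that of
$\sqrt{-\omega}$, which is $\theta+O(\theta^3)$. By Lemma \ref{conv},
\[
\bar B_0+\bar B_1\theta+O(\theta^2)=(1+O(\theta))(1-F_\infty(z)),
\]
\[
\Gamma_\infty(z)=\frac{\bar A_0+\bar A_1\theta+O(\theta^2)}
{\bar B_0+\bar B_1\theta+O(\theta^2)}.
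\]
Comparison with \eqref{lim2} and \eqref{lim3} shows that
\begin{equation}\label{bars}
\begin{aligned}
&\bar B_0=0,\quad\bar B_1>0,\quad\bar\Omega/\bar B_1^2=\kappa
&&\text{in case (ii)},\\
&\bar B_0>0,\quad\bar\Omega/\bar B_0^2=\kappa&&\text{in case (iii)}.
\end{aligned}
\end{equation}

\smallskip
\emph{Step 3. The poles.} By Lemma \ref{key}(b), $\omega$ is a local
coordinate. For a small fixed $\delta$ and $|\vartheta|\leq3\delta$ we
can write $\log z=\psi(\vartheta^2)$, where $\psi$ is analytic and
\begin{equation}\label{psi}
\psi(0)=\log z_*+O(e^{-cm}),\qquad
\psi'(\omega)=v+O(|\omega|+e^{-cm}).
\end{equation}
We may assume $|\psi'-v|\leq v/10$. Define
\[
\mathcal D(\vartheta)=\frac{B_0\sn_M+B_1\cs_M}{B_1}
\qquad\text{or}\qquad
\mathcal D(\vartheta)=\frac{\vartheta(B_0\sn_M+B_1\cs_M)}{B_0}
\]
in case (ii) or (iii), respectively. In case (ii),
$B_0=O(|\vartheta|^2+\eta/M)$. Also
$|\sn_M|\leq\min\{M,|\vartheta|^{-1}\}e^{M|\Im\vartheta|}$. Hence
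$\mathcal D$ differs from $\cos M\vartheta$, respectively
$\sin M\vartheta$, by
\begin{equation}\label{err}
O\big((|\vartheta|+\eta)e^{M|\Im\vartheta|}\big).
\end{equation}
Outside the discs $|M\vartheta-\pi\nu_j|<\frac12$, $j\in\mathbb Z$,
this cosine or sine has modulus at least $ce^{M|\Im\vartheta|}$. If
$\delta$ is small, so does $\mathcal D$. By Rouch\'e's theorem, each
of these discs lying in $|\vartheta|\leq2\delta$ contains exactly one
zero $\vartheta_j$ of $\mathcal D$. It is simple, it is real by
symmetry, and
\begin{equation}\label{zeros}
M\vartheta_j=\pi\nu_j+O(j/M+\eta),\qquad j\geq1.
\end{equation}
In case (iii) the zero $\vartheta=0$ comes from the factor $\vartheta$
and gives no pole. The zeros $\pm\vartheta_j$ give the same $z$. Thus
the only possible poles of $\Gamma$ with $|\vartheta|\leq\delta$ are
the increasing real numbers $z_j=\exp\psi(\vartheta_j^2)$, $j\geq1$.

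At $\vartheta_j$ we have $B_0\sn_M=-B_1\cs_M$. So the analytic
function $\Gamma\mathcal D$ takes there the value
\[
\frac{\Omega}{B_1^2}\,\frac{\sin M\vartheta_j}{\vartheta_j}
\quad\text{in case (ii)},\qquad
-\frac{\Omega}{B_0^2}\,\vartheta_j\cos M\vartheta_j
\quad\text{in case (iii)}.
\]
By \eqref{err} and Cauchy's estimate, $\mathcal D'(\vartheta_j)/M$
equals $-\sin M\vartheta_j$, respectively $\cos M\vartheta_j$, up to
$O(j/M+\eta)$. Also
$\mathrm dz/z=2\vartheta\psi'(\vartheta^2)\,\mathrm d\vartheta$.
Together with \eqref{bars}, this gives
\begin{equation}\label{res}
\operatorname*{Res}_{z=z_j}\frac{\Gamma(z)}z
=-\frac{2\kappa v}M\Big(\frac{\pi\nu_j}M\Big)^{2\chi}(1+\epsilon_j).
\end{equation}
Since $\nu_j\geq2\nu_1$ for $j\geq2$, \eqref{psi} and \eqref{zeros}
also give
\begin{equation}\label{gap}
\log\frac{z_j}{z_1}=\frac{\pi^2v(\nu_j^2-\nu_1^2)}{M^2}(1+\epsilon_j'),
\qquad|\epsilon_j'|\leq\tfrac12.
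\end{equation}
Both $\epsilon_j$ and $\epsilon_j'$ are $o(1)+O(j/M)$, uniformly in
$j$.

\smallskip
\emph{Step 4. The contour.} Choose $\delta_1>0$ such that
$|\vartheta|\leq\delta$ for $|z-z_*|\leq2\delta_1$. Consider the arc
$|z|=z_*$, $|z-z_*|\geq\delta_1$. Near it $F$ and $G$ are uniformly
bounded, by Lemma \ref{key}(a). By Lemma \ref{conv} and Vitali's
theorem, $F$ converges locally uniformly there. Since
$\E_\infty z_*^U<\infty$, the limit on the arc is
$\E_\infty z^{U-D}$. Its real part is less than $F_\infty(z_*)\leq1$,
because $U-D=1$ has positive probability. Hence for some
$\delta_2\in(0,\delta_1)$ and large $M,m$, the function $\Gamma$ is
uniformly bounded in
\[
\big||z|-z_*\big|\leq\delta_2,\qquad|z-z_*|\geq2\delta_1.
\]
As $\liminf\zeta\geq z_*$, the poles in $1<|z|\leq z_*+\delta_2$ are
all among the $z_j$. By \eqref{res}, $z_1$ is a pole, so $\zeta=z_1$.
The expansions of $\log\zeta$ now follow from \eqref{psi} and
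\eqref{zeros}.

Choose an integer $j_1\asymp M$ such that, with
$\vartheta^\circ=\pi(\nu_{j_1}+\frac12)/M$, the number
$\varrho=\exp\psi((\vartheta^\circ)^2)$ lies between $z_*+\delta_2/2$
and $z_*+\delta_2$. If $\vartheta$ belongs to a disc of Step 3 with
centre $b\geq0$, then
\[
|\vartheta^2-b^2|\leq\frac{b+\vartheta^\circ}M,\qquad
|(\vartheta^\circ)^2-b^2|\geq\frac\pi2\cdot\frac{b+\vartheta^\circ}M.
\]
Since $|\psi'-v|\leq v/10$, it follows that $|z|\neq\varrho$. So the
circle $|z|=\varrho$ avoids the images of these discs. On its part
near $z_*$, $|\vartheta|$ is bounded away from zero. Therefore
$\Gamma$ is uniformly bounded on the whole circle. The residue theorem
gives
\begin{equation}\label{sum}
w(N)=\frac{2\kappa v}M\sum_{j=1}^{j_1}(1+\epsilon_j)
\Big(\frac{\pi\nu_j}M\Big)^{2\chi}z_j^{-N}+O(\varrho^{-N}).
\end{equation}

\smallskip
\emph{Step 5. The sum.} Put $x=\pi^2vN/M^2$ and
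\[
\Theta(x)=\sum_{j\geq1}\nu_j^{2\chi}e^{-(\nu_j^2-\nu_1^2)x}.
\]
This function is continuous and has a positive limit at infinity. At
zero it is asymptotic to a positive multiple of $x^{-\chi-1/2}$.
Consequently, uniformly in $x>0$,
\[
\Theta((1+o(1))x)\sim\Theta(x),\qquad\Theta(x/4)=O(\Theta(x)),\qquad
\Theta(x)\geq cx^{-\chi-1/2}.
\]
Insert \eqref{gap} into \eqref{sum}, and let
$j_0=\max\{2,MN^{-1/4}\}$. For $j\leq j_0$ the errors $\epsilon_j$ and
$\epsilon_j'$ are uniformly $o(1)$. For $j>j_0$ we have
$(\nu_j^2-\nu_1^2)x\geq c\sqrt N$, and so
\[
\sum_{j>j_0}\nu_j^{2\chi}e^{-(\nu_j^2-\nu_1^2)x/2}
\leq e^{-c\sqrt N}\,\Theta(x/4)=o(\Theta(x)).
\]
Thus the first term of \eqref{sum} is asymptotic to
\[
2\kappa v\,\pi^{2\chi}M^{-1-2\chi}\,\Theta(x)\,\zeta^{-N}.
\]
This is at least $cN^{-\chi-1/2}\zeta^{-N}$, and $\zeta\to z_*$. So
the term $O(\varrho^{-N})$ is negligible. The same equivalence holds
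with $N+j$ in place of $N$, whence $w(N+j)/w(N)\to\xi^j$. Lemma
\ref{ratio} and the identity $K=\kappa v\,\iota(\xi)$ finish the
proof.
\end{proof}

\subsection{Particular cases}
If the higher buffers are not too small, $\zeta$ can be eliminated.

\begin{cor}\label{explicit}
Let $N,M\to\infty$ and $m/\log(M+N)\to\infty$. Assume
$M/\log N\to\infty$ in case \emph{(i)}, and $M^3/N\to\infty$ in cases
\emph{(ii)} and \emph{(iii)}. Put $t=M^2/(vN)$. Then, in the three
cases respectively,
\begin{align*}
qL&\sim K\xi^N,\\
qL&\sim\frac{K\xi^N}{\sqrt{\pi vN}}
\sum_{j\in\mathbb Z}(-1)^je^{-j^2t},\\
qL&\sim\frac{K\xi^N}{2\sqrt\pi\,(vN)^{3/2}}
\sum_{j\in\mathbb Z}(1-2j^2t)e^{-j^2t}.
\end{align*}
\end{cor}

\begin{proof}
The error terms in $\log\zeta$ are $o(1/N)$. Poisson's summation
formula gives
\[
\frac1M\sum_{j\in\mathbb Z}e^{-\pi^2(j-b)^2T/M^2}
=\frac1{\sqrt{\pi T}}\sum_{j\in\mathbb Z}\cos(2\pi jb)\,e^{-j^2M^2/T}.
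\]
For case (ii) take $b=\frac12$. For case (iii) take $b=0$ and
differentiate in $T$. Then put $T=vN$.
\end{proof}

Both series tend to 1 as $t\to\infty$ and to 0 as $t\to0$. So in cases
(ii) and (iii), under the conditions of the corollary, the capacity of
buffer $k-1$ has no asymptotic effect on class $k$ if
$M/\sqrt N\to\infty$. It changes the order of the losses if
$M/\sqrt N\to0$.

\begin{rem}
Let the input be Poisson and $C=1$, and put $\rho=\lambda_k/\mu$. Then
$R(s)=\rho/(1+\rho-s)$ and
\[
\varsigma=R'(\varsigma)=\rho,\quad s_*=\sqrt{p\rho},\quad
z_*=1+\frac{(1-s_*)^2}{q\rho},\quad v=\frac{s_*}{q\rho z_*}.
\]
Take $Y$ independent of $W_\infty$. As $Y$ is geometric, \eqref{Einf}
gives
\[
G_\infty(z)=\frac{p+qz(1+\rho)}{1+\rho-\sigma(z)}\,
(1-R(1/z))\,\PP\{Y\geq W_\infty\}.
\]
Letting $z\downarrow1$ in \eqref{fixgf} and using \eqref{Finf}, we
find $\PP\{Y\geq W_\infty\}=(1-\rho)/(1-p\rho)$. Hence all constants
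are elementary, with
\[
\mathcal G(s)=\frac{(1-\rho)(1-\xi)\,[p+q(1+\rho)/\xi]}
{(1-p\rho)(1+\rho-\xi)(1+\rho-s)}.
\]
\end{rem}

\begin{rem}
The estimate in \cite[Theorem 6.1]{A06} has order
$\sum_{i\leq k}\varsigma_i^{N_i}$, where $N_i$ is a cumulative
capacity. If $N_i$ is read as $N^{(1)}+\ldots+N^{(i)}$, this estimate
cannot hold for all large capacities. Indeed, take $k=2$ and $M=bN$
with a large integer $b$. The estimate is then exponentially smaller
than the value in Corollary \ref{explicit}. The bound \eqref{id}
always holds. For capacities of the same order, \eqref{id} has the
correct order in case (i), is too large by a factor of order $\sqrt N$
in case (ii), and is exponentially too large in case (iii).
\end{rem}

\section{Minimization of the total capacity}\label{s5}

Let $\xi_k$ be the number $\xi$ of class $k$. Let $\gamma_k$ be $0$,
$\frac12$ or $\frac32$ according as class $k$ is in case (i), (ii) or
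(iii). Put $\xi_1=\varsigma_1$ and $\gamma_1=0$, and
\[
n_k(\varepsilon)=
\frac{\log(1/\varepsilon)-\gamma_k\log\log(1/\varepsilon)}
{\log(1/\xi_k)}.
\]

\begin{thm}\label{opt}
As $\varepsilon\to0$, every solution of Problem 2 satisfies
$N^{(k)}=n_k(\varepsilon)+O(1)$ for $k=1,\ldots,\ell$.
\end{thm}

\begin{proof}
If all capacities are of order $\log(1/\varepsilon)$, then
\eqref{first} and Corollary \ref{explicit} give
\begin{equation}\label{order}
L^{(k)}\asymp\varepsilon\,\xi_k^{\,N^{(k)}-n_k(\varepsilon)}.
\end{equation}
So for a large fixed integer $b$ and small $\varepsilon$, the
capacities $\lceil n_k(\varepsilon)\rceil+b$ satisfy
$J\leq\varepsilon$. Every solution therefore has
$\sum_kN^{(k)}\leq\sum_kn_k(\varepsilon)+O(1)$.

The first $k$ buffers are empty with probability at least
$1-\varsigma$. From that state, $N$ class $k$ arrivals without service
fill buffer $k$. Thus $L\geq(1-\varsigma)(qr_0)^N$, and
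$J\leq\varepsilon$ forces $N^{(k)}\geq c\log(1/\varepsilon)$ for all
$k$. Hence \eqref{order} applies to every solution and gives
$N^{(k)}\geq n_k(\varepsilon)-O(1)$. Together with the bound on the
sum, this proves the theorem.
\end{proof}

\section{Concluding remarks}\label{s6}
Since only $r_0>0$ and $1<\E Y<\infty$ were used, the results extend
to independent, identically distributed service batches with finite
mean, under the corresponding stability condition. The condition
$m/\log M\to\infty$ in case (ii) is void for $k=2$. For $k\geq3$ it
serves only to make $\eta$ small in \eqref{err}, and we have not
determined the asymptotics without it. Arrivals of random length and
loads tending to 1 are not covered.

\appendix
\section{Proof of Lemma \ref{key}}

\subsection{A linear system}
Call the steps up to $\tau_{k-2}$ a \emph{subcycle}. Let $V$ and $U'$
be the numbers of arrivals of classes $k-1$ and $k$ in it. Let $D'$ be
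the service left by classes $1,\ldots,k-2$ at its last step. The law
of $(V,U',D')$ does not depend on $M$. If buffer $k-1$ holds $h$ units
at the start of a subcycle, put
\[
h_1=\min\{h+V,M\}-D'.
\]
If $h_1\geq1$, this is the new content. Otherwise the cycle ends, with
$D=-h_1$.

Apply \eqref{mom} with $j=k-2$, $x_{k-1}=1/s_*$ and $x_k=z_*$. Then
\[
\varkappa=\phi(s,z_*)+\frac{\lambda^{(k-1)}}{\lambda_k}
\Big(\frac1{s_*}-\frac1s\Big)R(s).
\]
At $s=s_*$ this equals 1 and has a positive derivative. So
$\varkappa<1$ for some $s<s_*$, and this persists for slightly larger
weights. Hence there is $\gamma>0$ such that, for complex $z,s$ with
$|z|\leq z_*+\gamma$ and $|s-s_*|\leq\gamma$, we have
$0<|s|\leq e^{-\gamma}$ and
\begin{equation}\label{sub}
\E\big[|z|^{U'}(e^\gamma/|s|)^V;\ \tau_{k-2}>n\big]=O(e^{-cn}),
\qquad n\geq0.
\end{equation}
For real $s$ near $s_*$, take the weights $1/s$ and $Z(s)$. Then
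$\Pi_ns^{-S_n^{k-2}}$ is a martingale with mean 1. Stop it at
$\min\{n,\tau_{k-2}\}$, and use \eqref{mom} to let $n\to\infty$. We
obtain
\begin{equation}\label{wald}
\E_\infty\big[Z(s)^{U'}s^{D'-V}\big]=1.
\end{equation}

For $h,i\geq0$ and integers $j,h',i'$ define
\begin{align*}
f(j)&=s^{-j}\,\E[z^{U'};\ V-D'=j],\\
H^-(h,h')&=f(h'-h)\,\I\{h'\geq1\},\\
H^+(i,i')&=s^{i'-i}\,\E[z^{U'};\ (i-V)^++D'=i'],\\
\Delta(i,i')&=H^+(i,i')-f(i-i').
\end{align*}
For $0\leq h\leq M$ define
\begin{align*}
H_M(h,h')&=H^+(M-h,M-h')\,\I\{h'\geq1\},\\
b_M(h)&=s^h\,\E[z^{U'}g(-h_1);\ h_1\leq0].
\end{align*}
The two terms of $\Delta(i,i')$ agree on $\{V\leq i\}$, and
$H^+(i,i')=0$ for $i'<0$. So \eqref{sub} gives
\begin{equation}\label{bounds}
f(j)=O(e^{-\gamma|j|}),\quad
\Delta(i,i')=O(e^{-\gamma(i+|i'|)}),\quad
b_M(h)=O(e^{-\gamma h}).
\end{equation}
A subcycle of at most $m$ steps is unaffected by the capacities. Hence
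the differences between these quantities and their values for
$m=\infty$ obey the same bounds with an extra factor $e^{-cm}$.

Let $u(h)=s^h\E_h[z^Ug(D)]$, where buffer $k-1$ starts with $h$ units
and the preceding buffers start empty. For $|z|<1$, conditioning on
the first subcycle gives
\begin{equation}\label{lin}
(1-H_M)u=b_M\quad\text{on }\{0,\ldots,M\},\qquad u(0)=\mathcal E_g(z).
\end{equation}
The determinant of this system is analytic in $z$ and independent of
$s$. It is nonzero for $|z|<1$, as the row sums at $s=1$ show. By
analytic continuation, outside a discrete set of $z$, any solution of
the system has $u(0)=\mathcal E_g(z)$.

\subsection{Proof of part (a)}
Take $s=s_*$. A class $k$ arrival followed by $Y=0$ contributes
$qr_0z$ to $H_M(h,h)$ for $h\geq1$. The moduli of all other
contributions to that row sum to at most
\[
\E[|z|^{U'}s_*^{D'-V}]-qr_0|z|.
\]
By \eqref{wald}, the expectation tends to 1 as $|z|\to z_*$ and
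$m\to\infty$. On the arc, $|1-qr_0z|+qr_0|z|\geq1+c$. So near the arc
the equations with $h\geq1$ are diagonally dominant with a fixed
margin, and they do not contain $u(0)$. Thus $\max_{h\geq1}|u(h)|$ is
uniformly bounded. The equation with $h=0$ then bounds $u(0)$.

\subsection{Solutions on the whole line}
Still with $s=s_*$, put $\hat f(t)=\sum_jf(j)e^{jt}$. At the
\emph{limit point} $z=z_*$, $m=\infty$, \eqref{wald} and its
derivative show that $f$ is a probability distribution with mean zero.
Also $f(1)>0$. Hence $1-\hat f$ has a double zero at $t=0$.

By Rouch\'e's theorem, for $z$ near $z_*$ and large $m$ there are
exactly two zeros near 0. Write them as $t_0\pm\mathrm i\vartheta$.
Their power sums are contour integrals. So $t_0$ and
$\omega=\vartheta^2$ are analytic in $z$, real for real $z$, and
within $O(e^{-cm})$ of their values for $m=\infty$. For $m=\infty$ and
$z\uparrow z_*$, by \eqref{wald} the zeros are the roots
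$\pm\theta+O(\theta^2)$ of $Z(s_*e^{-t})=z$. This gives the stated
expansion of $\omega$.

From now on take $s=s_*e^{-t_0(z)}$. Then
$\sum_jf(j)e^{\pm\mathrm i\vartheta j}=1$. Every linear combination
$\varphi$ of $\cs$ and $\sn$ therefore satisfies
\begin{equation}\label{free}
\sum_jf(j)\varphi(h\pm j)=\varphi(h),\qquad h\in\mathbb Z.
\end{equation}

\subsection{The half-line problems}
At the limit point, the functions $(1-\hat f(\pm t))/(1-\cosh t)$ are
analytic near the imaginary axis and periodic. They have positive real
part on that axis. Choose $0<\epsilon\leq\gamma/4$ such that this
remains true for $|\Re t|\leq\epsilon$. Shrink the disc about $z_*$ so
that $|\vartheta|\leq\epsilon/10$. Then $\cs_h$ and $\sn_h$ are
$O(e^{\epsilon|h|/8})$.

Let $\mathcal B$ be the space of sequences on $\{0,1,\ldots\}$ with
norm $\|u\|=\sum_he^{\epsilon h}|u(h)|$. By \eqref{bounds} and
\eqref{free}, $(1-H^\pm)\cs$ and $(1-H^\pm)\sn$ belong to
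$\mathcal B$. The operators
\[
\mathcal T^\pm:\mathbb C\times\mathcal B\to\mathcal B,\qquad
\mathcal T^\pm(\alpha,u)=(1-H^\pm)(\alpha\cs+u)
\]
are bounded. These vectors and operators are analytic in $z$ and
within $O(e^{-cm})$ of their values for $m=\infty$. We claim that
$\mathcal T^\pm$ are invertible at the limit point.

We use the following theorem of Krein \cite{Kr}; see also \cite{BS}. A
Toeplitz operator on $\ell^1(\{0,1,\ldots\})$, with absolutely
summable coefficients and a symbol that does not vanish on the unit
circle, is Fredholm. Its index is minus the winding number of the
symbol.

By \eqref{bounds}, $1-H^\pm$ differ by compact operators from Toeplitz
operators on $\mathcal B$. After the weight is removed, their symbols
are $1-\hat f(\mp t)$ on $\Re t=-\epsilon$. By the choice of
$\epsilon$, they have the same index as the operator with symbol
$1-\cosh t$. That operator is
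$-\frac12(1-\mathcal S_-)^2\mathcal S_+$, where $\mathcal S_-$ and
$\mathcal S_+$ are the left and right shifts. On $\mathcal B$ we have
$\|\mathcal S_-\|<1$, and $\mathcal S_+$ has index $-1$. Hence
$1-H^\pm$ have index $-1$, and $\mathcal T^\pm$ have index 0.

It remains to prove injectivity. An element of the kernel gives a
bounded solution $\tilde u=\alpha+u$ of $\tilde u=H^\pm\tilde u$. Now
$H^-$ is the kernel of a nondegenerate random walk with mean zero,
killed on entering $(-\infty,0]$. It is killed almost surely. For
$H^+$, use the probability measure with density $z_*^{U'}s_*^{D'-V}$.
Then $H^+$ is the kernel of the chain $i\mapsto(i-V)^++D'$, which
survives a step with probability $s_*^{(V-i)^+}$. The sum of the
exponents $(V-i)^+$ is at least $\sum(V-D')$ minus the initial state.
It is therefore unbounded, and this chain too is killed almost surely.
In both cases $\tilde u=(H^\pm)^n\tilde u\to0$ pointwise. Since
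$u(h)\to0$, we get $\alpha=0$ and $u=0$. The claim follows.

Consequently, in a smaller fixed disc and for large $m$, the inverses
of $\mathcal T^\pm$ exist. They are analytic, uniformly bounded, and
converge at the rate $e^{-cm}$.

\subsection{Proof of part (b)}
We look for a solution of \eqref{lin} of the form
\[
u(h)=\varphi(h)+u^-(h)+u^+(M-h),\qquad u^\pm\in\mathcal B,
\]
where $\varphi(h)=\alpha\cs_h+\beta\sn_h
=\alpha'\cs_{M-h}+\beta'\sn_{M-h}$. The two expressions for $\varphi$
agree if
\begin{equation}\label{match}
\alpha=\alpha'\cs_M+\beta'\sn_M,\qquad
\beta=\alpha'\omega\sn_M-\beta'\cs_M.
\end{equation}
For $0\leq h\leq M$ and all integers $h'$,
\[
H_M(h,h')=[f(h'-h)+\Delta(M-h,M-h')]\,\I\{h'\geq1\}.
\]
Apply this form of $H_M$ to $\varphi+u^-$, apply its definition to
$u^+$, and use \eqref{free}. We find that $(1-H_M)u(h)$ is the
left-hand side of the first equation below at $h$, plus that of the
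second at $M-h$:
\begin{equation}\label{two}
\begin{aligned}
\mathcal T^-(\alpha,u^-)+\beta(1-H^-)\sn+\mathcal R^-&=b_M,\\
\mathcal T^+(\alpha',u^+)+\beta'(1-H^+)\sn+\mathcal R^+&=0.
\end{aligned}
\end{equation}
Here
\begin{align*}
\mathcal R^-(h)&=\sum_{i'\geq M}H^+(M-h,i')u^+(i'),\\
\mathcal R^+(i)&=\sum_{h'\leq0}\Delta(i,M-h')
(\alpha\cs_{h'}+\beta\sn_{h'})-\sum_{h'\geq1}\Delta(i,M-h')u^-(h'),
\end{align*}
and $b_M$ and $\mathcal R^-$ are set to zero for $h>M$. So it suffices
to solve \eqref{match} and \eqref{two}.

By \eqref{bounds},
\[
\|\mathcal R^-\|+\|\mathcal R^+\|
=O(e^{-\epsilon M})\,(|\alpha|+|\beta|+\|u^-\|+\|u^+\|).
\]
Let $b$ be defined as $b_M$, but with $h_1=h+V-D'$ and for all
$h\geq0$. For $h\leq M$ the two definitions differ only on
$\{V>M-h\}$. So \eqref{sub} gives $\|b_M-b\|=O(e^{-\epsilon M})$.

For given $\beta,\beta'$ and large $M$, we solve \eqref{two} by a
Neumann series. The result is
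\[
\alpha=l_1+x_1\beta,\qquad\alpha'=x_2\beta',\qquad
\alpha+u^-(0)+u^+(M)=l_0+x_0\beta,
\]
up to errors that are linear in $(g,\beta,\beta')$, with analytic
coefficients of size $O(e^{-\epsilon M})$. The numbers $x_i$ and the
linear functionals $l_i$ of $g$ come from \eqref{two} with
$\mathcal R^\pm=0$ and with $b$ in place of $b_M$. They are analytic
in $z$, do not depend on $M$, and converge at the rate $e^{-cm}$.

Now \eqref{match} is a system of two equations for $\beta,\beta'$.
Without the error terms it reads
\[
x_1\beta-(\sn_M+x_2\cs_M)\beta'=-l_1,\qquad
\beta+(\cs_M-x_2\omega\sn_M)\beta'=0,
\]
and its determinant is
\[
X=(1-x_1x_2\omega)\sn_M+(x_1+x_2)\cs_M.
\]
Since $\cs_M$ and $\sn_M$ are $O(e^{\epsilon M/8})$, Cramer's rule
gives
\[
u(0)=\frac{l_0X-x_0l_1(\cs_M-x_2\omega\sn_M)+O(e^{-\epsilon M/2})}
{X+O(e^{-\epsilon M/2})}
\]
wherever the denominator is nonzero. Both error terms are analytic in
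$z$. The upper one is linear in $g$, and the lower one does not depend
on $g$. Multiply each of them by
\[
1=\cs_M\cdot\cs_M+(\omega\sn_M)\cdot\sn_M.
\]
This absorbs them into the coefficients of $\cs_M$ and $\sn_M$, which
change by $O(e^{-\epsilon M/4})$. We arrive at \eqref{mob}, with the
stated rates of convergence. The limit of $d_0$ is that of
$1-x_1x_2\omega$, which equals 1 at $z_*$.

The denominator is not identically zero. Indeed, for fixed real
$z<z_*$ close to $z_*$, its ratio to $\sn_M$ tends to $1+O(\theta)$.
So \eqref{mob} is an identity of meromorphic functions. Every
operation above is real for real $z$ and $g$. The lemma is proved.
\qed

\end{document}
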